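# Posterior Sampling is Intractable for Gaussian Mixture Patch Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling asks for a sample of a signal $x$ given a noisy linear measurement $y=Ax+\eta$. Gupta, Jalal, Parulekar, Price and Xun showed that an accurate diffusion model of the prior does not suffice for this task. Their prior has a one-way function built into it, which leaves the hope that such hardness is confined to contrived priors.

We show that a classical prior is already *complete* for the problem. Let the signal consist of independent patches, each drawn from a mixture of two or more low-rank Gaussians in general position, and let the noise be polynomially small. For every function $f$ in $\mathsf{NC}^1$ there is one matrix $A$, fixed in advance, such that posterior sampling for typical $y$ produces random preimages under $f$. For the simplest such prior, posterior sampling is intractable *if and only if* one-way functions exist in $\mathsf{NC}^1$. Under the same assumption, even estimating a single coordinate is intractable.

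## 1 Introduction

A diffusion model describes a distribution $p$ through its smoothed scores $\nabla\log(p*\mathcal N(0,\sigma^2I))$, and these suffice to sample from $p$ in polynomial time [CCL+23]. In imaging, $p$ usually serves as a prior. We observe $y=Ax+\eta$ and want a sample from $p(x\mid y)$.

Gupta et al. [GJP+24] proved that the second task can be intractable when the first is easy. Their measurement only reads off some coordinates. All of the difficulty lies in the prior, whose samples encode a pair $(u,f(u))$ for a one-way function $f$. Images presumably do not look like this, and they closed by asking which properties of a prior make posterior sampling possible.

How complicated does such a prior have to be? Consider a much older model: cut the signal into patches, and draw each patch independently from a mixture of a few low-rank Gaussians (cf. [CSP+10, ZW11, YSM12]). It is hard to see where an arbitrary one-way function could hide here. The prior performs no computation. The measurement is linear, and is chosen before the signal is drawn. Finally, $y$ is an honest measurement of a random signal, so a reduction cannot pick $y$ to force the patches into a valid computation, as an NP-hardness proof would.

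We show that **a fixed linear measurement of this prior can carry out any logarithmic-depth computation** on a hidden random input, disclosing the output and nothing more about the input. A posterior sampler for this one prior would therefore factor integers, break lattice cryptography, and sample the posterior of every shallow generative model, even under nonlinear measurements.

**Precise statements.** Throughout, $K\ge2$, $p\in(0,1)$ and $\kappa\in(0,1]$ are constants.

**Definition 1.1 (Patch Prior).** Let
$$\nu=\sum_{c=0}^{K-1}p_c\,\mathcal N(\mu_c,\;U_cU_c^\top+\sigma_0^2I_k),\qquad U_c\in\mathbb R^{k\times r},\quad p_1=p .$$
We require *general position*: the matrix
$$B=[\,\mu_1-\mu_0,\dots,\mu_{K-1}-\mu_0,\;U_0,\dots,U_{K-1}\,]$$
satisfies $\|Bz\|\ge\kappa\|z\|$ for all $z$. The *patch prior* with $N$ patches of rank $r$ is $\nu^{\otimes N}$ on $\mathbb R^d$, where $d=Nk$. The *label* of a patch is $1$ if it comes from component $1$, and $0$ otherwise.

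The simplest example is the *standard prior*, whose patches are
$$(a,\;a\,g,\;(1-a)\,g)\in\mathbb R^{1+2r},\qquad a\sim\mathrm{Unif}\{0,1\},\quad g\sim\mathcal N(0,I_r).$$
It has $K=2$, $\kappa=1$, $\sigma_0=0$, and covariance at most $I/2$. At every smoothing level, the score of a patch is a combination of two affine maps, weighted by the sigmoid of a quadratic. So access to exact scores gives an algorithm no extra power.

We use the measurement model and the notion of sampler from [GJP+24].

**Definition 1.2 ($(\tau,\delta)$-Posterior Sampler).** Let $x$ be drawn from the prior and $y=Ax+\beta\,\mathcal N(0,I_m)$, where $A\in\mathbb R^{m\times d}$ is fixed, $m\le d$ and $\|A\|\le1$. A randomized circuit is a $(\tau,\delta)$-posterior sampler if, with probability at least $1-\delta$ over $y$, its output $\hat x$ can be coupled with $x'\sim p(\cdot\mid y)$ so that $\Pr[\|\hat x-x'\|>\tau]<\delta$.

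The circuit may depend arbitrarily on the prior and on $A$. Our lower bounds thus also cover networks trained for one particular measurement.

**Definition 1.3 (One-Way Function in $\mathsf{NC}^1$).** This is a family $f_n$ on $\{0,1\}^n$, computed by formulas of polynomial size, with the following property. For every polynomial $P$ and all large $n$, no circuit of size $P(n)$ finds a preimage of $f_n(u)$ with probability $1/P(n)$ over uniform $u$.

Such functions exist under standard hardness assumptions for factoring, lattice problems, or decoding [AIK06]. Our main result is the following.

**Theorem 1.4 (Lower Bound).** *Suppose one-way functions exist in $\mathsf{NC}^1$, and fix $\gamma>0$. For every patch prior with $N,r\ge d^\gamma$ and $\sigma_0\le d^{-\gamma}$, and every $\beta\le d^{-\gamma}$, there is a matrix $A$ with at most $d^\gamma$ rows for which $(\frac\kappa{10},\frac1{10})$-posterior sampling requires superpolynomial size.*

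Rank can be traded for precision. The next theorem applies to i.i.d. draws from one fixed mixture of two Gaussians in $\mathbb R^3$.

**Theorem 1.5 (Lower Bound: Fixed Patches).** *Theorem 1.4 holds for every rank $r\ge1$ if $\beta,\sigma_0\le2^{-d^\gamma}$.*

Settling for a point estimate does not help.

**Theorem 1.6 (Lower Bound: Estimation).** *In the setting of Theorem 1.4, take the standard prior. There is a matrix $A$ for which $\mathbb E[x_1\mid y]$ estimates $x_1\in\{0,1\}$ with mean squared error $o(1)$, while every polynomial-size estimator has mean squared error at least $\frac14-o(1)$.*

Error $\frac14$ is achieved by ignoring $y$. All three results come from one unconditional reduction. Call $\mathsf I$ an *$\varepsilon$-inverter* for $f$ if, for uniform $u$, the pair $(\mathsf I(f(u)),f(u))$ is within total variation distance $\varepsilon$ of $(u,f(u))$.

**Theorem 1.7 (Completeness).** *There is a constant $C$ such that the following holds. Let $f$ have at most $s$ inputs and be computed by formulas of total size $s$. Let $\varepsilon\in(0,\frac12)$ and $S=(s/\varepsilon)^C$. Suppose a patch prior and a noise level satisfy*
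$$N\ge S,\qquad rJ\ge S,\qquad \beta,\sigma_0\le S^{-J}$$
*for some integer $J\ge1$. Then there is a matrix $A$ with at most $S$ rows such that any $(\frac\kappa{10},\delta)$-posterior sampler yields a $(2\delta+\varepsilon)$-inverter for $f$. The inverter calls the sampler once and uses $\mathrm{poly}(d)$ further gates.*

If a signal and its observation are generated from a random seed $u$, and $f(u)$ is the observation, then an inverter for $f$ samples the posterior. So Theorem 1.7 covers every Bayesian inference problem whose observations can be generated in logarithmic depth.

The depth restriction in our assumption is necessary.

**Theorem 1.8 (Converse).** *Take the standard prior with $N=r$ and $\beta=1/N$. There are matrices $A$ for which $(\frac1{10},\frac1{10})$-posterior sampling requires superpolynomial size if and only if one-way functions exist in $\mathsf{NC}^1$.*

**Remark 1.9.** The instance of [GJP+24] has a designed prior, a natural matrix, and noise $1/\mathrm{polylog}(d)$. Ours has a natural prior, a designed matrix, and noise $d^{-\gamma}$. We make no claim about random matrices. General position also excludes mixtures whose components share a mean or a covariance.

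## 2 Related Work

**Hardness for Simple Priors.** Bruna and Han [BH24] observed that posteriors of the uniform prior on the hypercube are Ising models. These are NP-hard to sample beyond a spectral threshold [GKK24]. That argument chooses the observation adversarially, so it does not rule out a sampler in the sense of Definition 1.2. Average-case lower bounds for sparse regression and related problems start from specific conjectures, such as planted clique [BBH18] or lattice problems [GVV24]. Subset sum is itself a conjecture about a linear inverse problem. We know of no earlier reduction from a *generic* one-way function to a fixed linear measurement of a Gaussian mixture patch prior.

**Algorithms.** Polynomial-time posterior samplers are known for log-concave priors [XGP25], under spectral conditions on the measurement [BH24, MW24], and for sparse priors with random or incoherent matrices [KSTZ26, LXC26]. By Theorem 1.4, a guarantee for all matrices at small noise cannot follow just from exact scores, independence across patches, and a bounded number of modes per patch.

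**Complete One-Way Functions.** Levin's complete one-way functions [Lev03] simulate a universal machine. One-way functions are also characterized by the hardness of time-bounded Kolmogorov complexity [LP20], and those in $\mathsf{NC}^1$ by the hardness of KT complexity [RS21]. Theorem 1.8 gives a characterization by a standard statistical problem.

**Techniques We Borrow.** Our matrix implements a randomized encoding [AIK06]. The closest notion is the additive randomized encoding [HIKR23], which Bitansky et al. [BEGI25] constructed for all functions with statistical security. There, the protocol designs the distribution that each party adds to the sum. Here that distribution is dictated by the prior, and each party has only one discrete random bit.

We use formula-based secret sharing [BL88] for conditional disclosure of secrets [GIKM00], and masked truth tables [Bea91, IKM+13]. The pointer in Section 3.2 is the Hamming-code strategy for Ebert's hat puzzle [LS02, EMV03]. Storing information in the phase of a wide distribution on a lattice follows [GJP+24].

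## 3 Proof Overview – Lower Bound

This section outlines Theorem 1.7. Complete proofs are in the Appendix. By [AIK06], we may assume that each output of $f$ depends on four inputs.

**An initial attempt.** We would like to treat the labels as wires of a circuit. But labels are independent, so a desired relation such as $a_3=a_1a_2$ fails half of the time.

Secure computation has a standard remedy. Announce the discrepancy $a_3\oplus a_1a_2$, which says nothing about $(a_1,a_2)$, and let later steps correct for it. Two things go wrong in our setting. The discrepancy is not linear. Moreover, there are no later steps, because $A$ is fixed before any discrepancy is known. We need a matrix that makes the corrections by itself.

### 3.1 Mixtures Give Switches

A sum of many unused labels is a widely spread random integer. Adding it to a measurement destroys everything except the fractional part. Modulo $1$, a large multiple of the coordinate $a\,g_1$ is zero when $a=0$ and nearly uniform when $a=1$. So linear measurements can implement the following object over $\mathbb T=\mathbb R/\mathbb Z$.

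**Definition 3.1 (Sketch).** A sketch of labels $a\in\{0,1\}^D$ is a random vector
$$Y=\alpha_0+\sum_{l=1}^Da_l\,\alpha_l+\sum_{q=1}^Q\ell_q(a)\,\rho_q\,\omega_q\in\mathbb T^m .$$
Here $\alpha_l\in\{0,\frac12\}^m$ and $\omega_q\in\{0,\pm1\}^m$ are fixed, each $\ell_q$ is a *literal* $a_l$ or $1-a_l$, and the *masks* $\rho_q$ are independent and uniform on $\mathbb T$. Its size is $D+Q+m$.

A sketch can disclose a secret exactly when a formula in the labels is true, provided no OR gate has two true children. If the formula is false, the sketch is uniform and reveals nothing. If it is true, the sketch reveals the secret together with the *proof*, meaning the set of leaves that make the formula true (Lemma A.1).

This lets a fixed matrix react to the labels. The price is that the labels in the proof are exposed. We therefore need to prove the value of a discrepancy without reading the labels it depends on.

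### 3.2 Certifying a Bit Without Reading It

This is impossible to do always, but it can be done with high probability. Take $2^t-1$ independent blocks of labels, called *cells*, indexed by the nonzero vectors $i\in\mathbb F_2^t$. For a balanced Boolean function $\phi$, define the *pointer*
$$\pi=\sum_i\phi(\text{cell}_i)\cdot i\ \in\mathbb F_2^t .$$
With probability $1-2^{-t}$ it is nonzero. In that case we call cell $\pi$ *hidden* and allow all other cells to be exposed.

The sum over the other cells is $0$ if $\phi(\text{cell}_\pi)=1$, and is $\pi$ if $\phi(\text{cell}_\pi)=0$. So, granted that $\pi\ne0$, the other cells certify both the location of the hidden cell and its value under $\phi$. Apart from this one bit, the hidden cell remains uniform.

### 3.3 Lower Bound Instance

Each output of $f$ gets a node, which holds four bits standing for its inputs and sixteen pads for its truth table. There are two kinds of *checks*. One gives the discrepancy between consecutive copies of an input, and the other gives a padded entry of a truth table. A node takes part in at most $24$ checks.

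We replace each node by a grid of cells, with one axis per check, and give each check its own pointer. The pointers select one hidden cell in each grid, and the hidden cells define an input $u$. Everything outside the hidden cells is independent of $u$, yet it certifies all of the checks (Lemmas B.2 and B.3). A formula can then add up the discrepancies and disclose exactly the pad that opens $f_j(u)$.

### 3.4 Putting it all Together

The resulting sketch is uniform except for one linear equation per output. The left side of that equation is independent of $u$, and the right side is $f_j(u)/2$. Hence $y$ can be simulated from $f(u)$ alone. After enough repetitions, $y$ also determines $f(u)$. To invert $f$, we simulate $y$, draw a posterior sample, and read the input off its hidden cells.

## 4 Proof Overview – Converse

At polynomial precision, a measurement of the standard prior is generated by table lookups followed by a matrix–vector product. This computation is in $\mathsf{NC}^1$. If it has an efficient inverter, the recovered randomness gives a posterior sample. If it has none, the construction of Impagliazzo and Luby [IL89] turns it into a one-way function in $\mathsf{NC}^1$. Appendix F handles the discretization.

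## 5 Conclusion and Future Work

The cryptography in a hard instance of posterior sampling can be moved entirely out of the prior and into the measurement matrix. A positive theory that covers multimodal, nearly flat patches must therefore restrict the measurement or the noise level.

Our proof needs each label to switch polynomially many random bits on and off. We do not know whether scalar priors, such as uniform bits or spike-and-slab, are complete. That question appears related to basing cryptography with constant input locality [AIK09] on generic assumptions. Centered mixtures and constant noise levels also remain open.

## A Lower Bound – Disclosing a Secret under a Formula

**Notation.** We write $X\approx_\varepsilon X'$ if the total variation distance is at most $\varepsilon$. Real numbers are represented with $\mathrm{poly}(d)$ bits. Accordingly, the parameters of the prior are at most $2^{\mathrm{poly}(d)}$ in magnitude and $\beta\ge2^{-\mathrm{poly}(d)}$. We suppress the exponentially small errors of sampling at finite precision.

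A *formula* is a tree with literals at its leaves, AND gates of fan-in two, and OR gates of any fan-in. A *proof* of $F$ at $a$ is a subtree that contains the root, both children of each of its AND gates, exactly one child of each of its OR gates, and only true leaves. We identify a proof with its set of leaves. A formula is true exactly when it has a proof.

We say that $F$ is *exclusive* at $a$ if no OR gate anywhere in $F$ has two true children. In that case it has at most one proof.

For $\xi\in\mathbb T$, define $\mathsf{Share}(F,\xi)\in\mathbb T^{\mathrm{leaves}(F)}$ by passing values down from the root, which receives $\xi$. A vertex receiving $\xi'$ acts as follows, with a fresh mask $\rho$ each time.

- An OR gate passes $\xi'$ to every child.
- An AND gate passes $\rho$ to its first child and $\xi'-\rho$ to its second.
- A leaf with literal $\ell$ outputs $\xi'+(1-\ell(a))\rho$.

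The mask of an AND gate can be written as $a_1\rho'+(1-a_1)\rho''$. So $\mathsf{Share}(F,\xi)$ is a sketch whenever $\xi$ is half of a sum of labels and constant bits.

For a nonempty set $\mathcal C$ of coordinates, let $\mathrm{Unif}(\mathcal C,\xi)$ be the uniform distribution on $\{Y:\sum_{i\in\mathcal C}Y_i=\xi\}$. Under it, deleting any one coordinate of $\mathcal C$ leaves independent uniform coordinates.

**Lemma A.1.** *Fix $a$ and $\xi$, and let $F$ be exclusive at $a$. If $F$ is false, then $\mathsf{Share}(F,\xi)$ is uniform. If $F$ has proof $\mathcal C$, then $\mathsf{Share}(F,\xi)\sim\mathrm{Unif}(\mathcal C,\xi)$.*

*Proof.* We use induction on $F$. The claim is immediate for a leaf. At an OR gate, the children's outputs are independent and at most one child is true, so the claim follows.

At an AND gate, suppose one child is false. Its output is uniform for every $\rho$, so it is independent of $\rho$ and of the other child's output. The other child receives a uniform value. By induction its output is then uniform, whether it is true or false.

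If both children are true, with proofs $\mathcal C_1$ and $\mathcal C_2$, the output given $\rho$ has law $\mathrm{Unif}(\mathcal C_1,\rho)\otimes\mathrm{Unif}(\mathcal C_2,\xi-\rho)$. Averaging over $\rho$ gives $\mathrm{Unif}(\mathcal C_1\cup\mathcal C_2,\xi)$. ∎

## B Lower Bound Instance

Let $f:\{0,1\}^n\to\{0,1\}^M$, where output $f_j$ reads a set $I_j$ of at most four inputs. By adding dummy inputs, dependencies and constant outputs, assume that $|I_j|=4$ and that every input is read.

### B.1 Nodes and Checks

Node $j\in[M]$ has a state $w_j=(b_j,z_j)\in\{0,1\}^{20}$. Here $b_j\in\{0,1\}^{I_j}$, and $z_j$ consists of one *pad* $z_{j,\theta}$ for each $\theta\in\{0,1\}^{I_j}$.

For an input $h$, let $j_1<j_2<\cdots$ be the nodes that read it, and define $u_h(w)=b_{j_1,h}$. The set $\mathcal E$ of *checks* consists of

- the *copy checks* $b_{j_i,h}\oplus b_{j_{i+1},h}$, for each $h$ and each consecutive pair of nodes reading it;
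- the *table checks* $f_j(b_j\oplus\theta)\oplus z_{j,\theta}$, for each $j$ and $\theta$.

Write $\chi_e(w)$ for the value of check $e$, and $\chi_{j,\theta}$ for a table check. Every check has the form
$$\chi_e(w)=\bigoplus_{j\in e}\phi_{e,j}(w_j),$$
where $j$ ranges over one or two nodes and each $\phi_{e,j}$ is balanced. The set $\mathcal E_j$ of checks involving node $j$ has at most $8+16=24$ elements, and $|\mathcal E|\le20M$.

Define the *offset* $\theta_j=b_j\oplus u(w)_{I_j}$.

**Lemma B.1.** *The map $w\mapsto(u(w),\chi(w))$ is a bijection onto $\{0,1\}^n\times\{0,1\}^{\mathcal E}$. Each bit of $\theta_j$ is an XOR of copy checks, and*
$$f_j(u(w))=\chi_{j,\theta_j}\oplus z_{j,\theta_j}.$$

*Proof.* Any values of $u$ and the copy checks determine the $b_j$ uniquely, by following each chain of copies. This also gives the expression for $\theta_j$. Any values of the table checks then determine the pads uniquely. The last identity is the table check at $\theta=\theta_j$. ∎

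### B.2 Cells and Pointers

Let $t=\lceil\log_2(20M/\varepsilon)\rceil$ and $H=\mathbb F_2^t\setminus\{0\}$. Node $j$ has a *cell* for every $i=(i_e)_{e\in\mathcal E_j}\in H^{\mathcal E_j}$. Each cell owns $20$ disjoint groups of $T$ labels. Its *content* $w_{j,i}\in\{0,1\}^{20}$ is the list of parities of these groups.

The labels are i.i.d. Bernoulli($p$), so each parity is within $|1-2p|^T$ of uniform. Define the *ideal law* by making the parities exactly uniform, while keeping the groups independent and keeping the law of each group given its parity. For a suitable $T=O(\log(M/\varepsilon))$, the two laws are within $\varepsilon$. There are $D\le20TM2^{24t}=\mathrm{poly}(M/\varepsilon)$ labels in total.

The *pointer* of check $e$ is
$$\pi_e=\sum_{j\in e}\ \sum_{i\in H^{\mathcal E_j}}\phi_{e,j}(w_{j,i})\cdot i_e\ \in\mathbb F_2^t .$$
Call $a$ *good* if every pointer is nonzero. For good $a$:

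- the *hidden cell* of node $j$ is the one with index $(\pi_e)_{e\in\mathcal E_j}$;
- $w_j$ is the content of that cell, and $u(a)$, $\chi_e$ and $\theta_j$ are defined from this $w$;
- the *view* consists of the pointers and all labels outside the hidden cells.

For other $a$, set $u(a)=0$.

**Lemma B.2.** *Under the ideal law, $a$ is good with probability at least $1-\varepsilon$. Conditioned on this, $u(a)$ is uniform and independent of the view. For good $a$, if $\pi_e^\circ$ is the contribution to $\pi_e$ of the cells that are not hidden, then $\chi_e=\mathbf 1[\pi_e^\circ=0]$.*

*Proof.* For fixed $e$, the bits $\phi_{e,j}(w_{j,i})$ are independent and uniform, and the vectors $i_e$ span $\mathbb F_2^t$. So $\pi_e$ is uniform, and some pointer vanishes with probability at most $20M2^{-t}\le\varepsilon$.

Now fix $\bar\pi\in H^{\mathcal E}$. It selects one cell of each node. Fix all labels outside these cells. The contents $w$ of the selected cells are still uniform. For $j\in e$, the selected cell of node $j$ has $i_e=\bar\pi_e$, so
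$$\pi_e=\pi_e^\circ+\chi_e(w)\,\bar\pi_e ,$$
where $\pi_e^\circ$ is determined by the fixed labels. Since $\bar\pi_e\ne0$, we have $\pi_e=\bar\pi_e$ exactly when $\pi_e^\circ\in\{0,\bar\pi_e\}$ and $\chi_e(w)=\mathbf 1[\pi_e^\circ=0]$.

Thus, given any view of positive probability, $w$ is uniform subject to a prescribed value of $\chi(w)$. By Lemma B.1, $u(w)$ is uniform. ∎

### B.3 Proofs that Avoid the Hidden Cells

Call a formula *discreet* if, at every good $a$, it is exclusive and its proof, if there is one, contains no label of a hidden cell.

Let $Z_{j,\theta}$ be the XOR of pad $\theta$ over *all* cells of node $j$. This is the parity of a fixed set of labels. Let $\zeta_j$ be the XOR of $\chi_{j,\theta_j}$ and of pad $\theta_j$ over the cells of node $j$ that are not hidden. By Lemma B.1, for good $a$,
$$f_j(u(a))=\zeta_j\oplus Z_{j,\theta_j}.\tag{1}$$

**Lemma B.3.** *For all $j$, $\theta$ and $\zeta\in\{0,1\}$, there is a discreet formula $F_{j,\theta,\zeta}$ of size $\mathrm{poly}(D)$ that is true at a good $a$ exactly when $(\theta_j,\zeta_j)=(\theta,\zeta)$. Its truth value and its proof depend only on the view.*

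*Proof.* **Composition.** Suppose we have formulas $[g=0],[g=1],[g'=0],[g'=1]$ for the values of two bits. Then $\mathrm{NAND}(g,g')=0$ is expressed by $[g=1]\wedge[g'=1]$, and $\mathrm{NAND}(g,g')=1$ by the OR of the other three conjunctions. The new OR gate has at most one true child, and each new proof is a union of old proofs. So this step preserves exclusivity and discreetness. Applying it to a NAND circuit of depth $O(\log D)$ multiplies the size by $6^{O(\log D)}=\mathrm{poly}(D)$.

In particular, starting from literals, any function of depth $O(\log D)$ has a polynomial-size formula that is exclusive at every assignment and mentions only the labels that its circuit reads.

**Locating the hidden cells.** For a check $e$ and $v\in H$, let $P_{e,v}$ be such a formula for the condition
$$\sum_{j\in e}\ \sum_{i:\,i_e\ne v}\phi_{e,j}(w_{j,i})\cdot i_e\ \in\{0,v\}.$$
The omitted terms of $\pi_e$ are multiples of $v$, so this condition says that $\pi_e\in\{0,v\}$. At a good $a$, it says that $\pi_e=v$. In that case no cell mentioned by $P_{e,v}$ is hidden. So $P_{e,v}$ is discreet.

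Let $\iota_{j,i}$ be the indicator that cell $(j,i)$ is hidden. Its two values have the discreet formulas
$$[\iota_{j,i}=1]=\bigwedge_{e\in\mathcal E_j}P_{e,i_e},\qquad[\iota_{j,i}=0]=\bigvee_{i'\ne i}[\iota_{j,i'}=1].$$

**Reading the other cells.** For a label $a_l$ in a cell with indicator $\iota$, let $\bar a_l=(1-\iota)a_l$. Its two values have the discreet formulas
$$[\bar a_l=1]=[\iota=0]\wedge a_l,\qquad[\bar a_l=0]=[\iota=1]\vee\big([\iota=0]\wedge(1-a_l)\big).$$

**Computing the correction.** From the bits $\iota_{j,i}$ and $\bar a_l$, a circuit of depth $O(\log D)$ computes every $\pi_e^\circ$. It then computes every $\chi_e$ by Lemma B.2, then $\theta_j$ by Lemma B.1, and then $\zeta_j$. Composition gives $F_{j,\theta,\zeta}$.

Finally, let $a$ and $a'$ be good with the same view. A proof at $a$ uses only labels on which they agree, so it is also a proof at $a'$. By exclusivity it is the only one. The same holds with $a$ and $a'$ exchanged. ∎

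## C Lower Bound – The Sketch Encodes $f$

**Proposition C.1.** *Let $f$ be as in Appendix B, and let the labels be i.i.d. Bernoulli($p$). There are a sketch $Y$, a map $u(a)$ and a randomized simulator $\mathsf{Sim}$, all of size $\mathrm{poly}(M/\varepsilon)$, and a (possibly inefficient) decoder $\mathsf{Dec}$, such that:*

1. *$(u(a),Y)\approx_{3\varepsilon}(U,\mathsf{Sim}(f(U)))$ for uniform $U$.*
2. *For every $v\in\{0,1\}^M$, with probability at least $1-3\varepsilon$ over $Y'\sim\mathsf{Sim}(v)$, we have $\mathsf{Dec}(Y'+E)=v$ for all $E\in\mathbb R^m$ with $\|E\|_1\le\frac1{20}$.*

*Proof.* Block $j$ of the sketch is the concatenation of the $32$ vectors
$$\mathsf{Share}\big(F_{j,\theta,\zeta},\ \tfrac12(\zeta\oplus Z_{j,\theta})\big).\tag{2}$$
Modulo $1$, half of an XOR equals half of the corresponding sum, so this is a sketch. Let $\mathcal L_j$ be its set of coordinates. The full sketch contains $R=t+\max_j|\mathcal L_j|$ copies of each block, with the same labels and fresh masks.

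Fix a good $a$. Exactly one formula in block $j$ is true. Let $\mathcal C_j(a)\subseteq\mathcal L_j$ be its proof. By Lemma A.1 and (1), all copies of all blocks are independent, and each copy of block $j$ has law
$$\mathrm{Unif}\big(\mathcal C_j(a),\ \tfrac12f_j(u(a))\big).\tag{3}$$

**Simulation.** On input $v$, the simulator draws its own labels $a'$. If they are not good, it outputs $0$. Otherwise it draws each copy of block $j$ from $\mathrm{Unif}(\mathcal C_j(a'),v_j/2)$.

Replace the laws of $a$ and $a'$ by the ideal law, at a total cost of $2\varepsilon$. Conditioned on goodness, the sets $\mathcal C_j(a)$ are functions of the view by Lemma B.3. By Lemma B.2, $u(a)$ is uniform and independent of them. So the two pairs in item 1 have the same law conditioned on goodness, which has the same probability, at least $1-\varepsilon$, in both.

**Decoding.** For each $j$, the decoder looks for a nonempty $\mathcal C\subseteq\mathcal L_j$ and a bit $v'$ such that, in all $R$ copies, the sum over $\mathcal C$ is within $\frac1{20}$ of $v'/2$. It outputs $v'$.

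Suppose $a'$ is good, which fails with probability at most $2\varepsilon$. The set $\mathcal C_j(a')$ passes with $v'=v_j$ and not with the other bit. Any other nonempty $\mathcal C$ either has a coordinate outside $\mathcal C_j(a')$ or is a proper subset of it. In both cases its sum in $Y'$ is uniform, independently in each copy. To pass for some $E$, all $R$ of these sums must lie within $\frac1{10}$ of $\{0,\frac12\}$. The probability that this happens for some $j$ and $\mathcal C$ is at most
$$\sum_j2^{|\mathcal L_j|}(2/5)^R\le M2^{-t}\le\varepsilon.\qquad∎$$

## D Lower Bound – From Sketches to Linear Measurements

**Lemma D.1.** *There is a constant $C_1$ such that the following holds. Let $Y$ be a sketch of size at most $S_0$, where $S_0\ge1/\varepsilon$. Suppose that*
$$N\ge S_0^{C_1},\qquad rJ\ge S_0,\qquad\beta,\sigma_0\le S_0^{-C_1J}.$$
*Let $a$ be the labels of the first $D$ patches, and let $\lambda=\varepsilon/(20m)$. Then there are a matrix $A\in\mathbb R^{m\times d}$ with $\|A\|\le1$ and a fixed vector $y_0$ such that $\tilde y=(\lambda/\beta)y+y_0$ satisfies*
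$$(a,\tilde y)\approx_{O(\varepsilon)}(a,\ Y+\Gamma+\lambda\eta).$$
*Here $Y$ is represented in $[0,1)^m$, the vector $\Gamma\in\mathbb Z^m$ is efficiently samplable, $\eta\sim\mathcal N(0,I_m)$, and $(a,Y)$, $\Gamma$, $\eta$ are independent.*

*Moreover, with probability at least $1-\varepsilon$, a fixed efficient rounding procedure recovers $a$ from every point within $\kappa/10$ of $x$.*

*Proof.* We may assume $J\le S_0$, since decreasing $J$ to $\lceil S_0\rceil$ preserves the hypotheses and $S_0$ may be taken to be an integer.

**Standardizing the patches.** A patch from component $c$ equals $\mu_c+U_cg+\sigma_0g'$, for independent standard Gaussians $g$ and $g'$. Subtract $\mu_0$ and apply the pseudoinverse $B^+$. Up to the term $\sigma_0B^+g'$, the result lists the indicators $\mathbf 1[c=c']$ for $c'\ge1$ and the vectors $\mathbf 1[c=c']\,g$ for all $c'$.

Adding up the vectors with $c'\ne1$, we obtain a linear map $L$ with $\|L\|\le\sqrt K/\kappa$ and
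$$L(\text{patch}-\mu_0)=(a_l,\ a_lg,\ (1-a_l)g)+\sigma_0Lg',$$
where $a_l$ is the label of the patch. The first row of $L$ has norm at most $1/\kappa$. So moving $x$ by $\kappa/10$ changes the first coordinate by at most $\frac1{10}$. For large $C_1$, with probability at least $1-\varepsilon$ the noise in that coordinate is below $\frac3{10}$ in all $D$ patches. Rounding then recovers $a$.

We now describe the measurement in standardized coordinates, and return to the $\sigma_0$ term at the end.

**Masks.** Let $\Lambda=\lceil S_0^2/(\lambda\varepsilon)\rceil$. For each $q\in[Q]$, choose a coordinate $g_q$ of the vector $g$ in the patch that $\ell_q$ refers to, and an exponent $j_q\in[J]$. Use distinct pairs for distinct $q$, which is possible because $rJ\ge Q$. Then
$$V=\alpha_0+\sum_la_l\alpha_l+\sum_q\Lambda^{j_q}\,\ell_q(a)\,g_q\,\omega_q\ \in\mathbb R^m$$
is an affine function of the standardized patches.

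For each Gaussian coordinate $g_q$ in use, Lemma H.1 couples the fractional part of $\Lambda g_q$ with a uniform variable, with failure probability at most $1/\Lambda$. The base-$\Lambda$ digits of a uniform variable are independent and uniform. Its $j$-th digit determines the fractional part of $\Lambda^jg_q$ to within $1/\Lambda$. Define $\rho_q$ by adding a fresh $\mathrm{Unif}[0,1)$ variable to digit $j_q$ and dividing by $\Lambda$.

The $\rho_q$ are independent uniform masks, independent of $a$. Let $Y$ be the sketch they define. Except with probability $Q/\Lambda\le\varepsilon$,
$$V=Y+E+I,\qquad\|E\|_2\le\sqrt m\,Q/\Lambda\le\varepsilon\lambda,\qquad I\in\mathbb Z^m.$$
By Markov's inequality, $\sum_q|g_q|\le Q/\varepsilon$ except with probability $\varepsilon$. On both events, $\|I\|_\infty<2^b$ for some $b=O(J\log S_0)$.

**Hiding the integer part.** Let each coordinate of $\Gamma$ be $\sum_{h=0}^{b-1}2^hX_h$, where every $X_h$ is the sum of the labels of $W$ fresh patches. A shift by an integer of magnitude less than $2^b$ can be realized by shifting each $X_h$ by $0$ or $\pm1$. By Lemma H.1, for each fixed $I$ as above,
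$$\mathrm{TV}(\Gamma+I,\Gamma)=O(mb/\sqrt W).$$
Take $W=\lceil(mb/\varepsilon)^2\rceil$. In all we use $D+mbW=\mathrm{poly}(S_0)$ patches.

Condition on $a$, the vectors $g$ and the masks, and apply Lemma H.1 once more to remove $E$. This gives
$$(a,\ V+\Gamma+\lambda\eta)\approx_{O(\varepsilon)}(a,\ Y+\Gamma+\lambda\eta).$$

**The matrix.** Composing with $L$ on each patch gives $A_0$ and $y_0$ such that
$$A_0x+y_0=V+\Gamma+\sigma_0A_0g',\qquad\|A_0\|\le S_0^{O(J)},$$
where now $g'\sim\mathcal N(0,I_d)$. The last term has expected norm at most $\sigma_0\|A_0\|\sqrt m$. For large $C_1$ this is at most $\varepsilon\lambda$, so removing it costs a further $\varepsilon$.

Set $A=(\beta/\lambda)A_0$, which has norm at most $1$ for large $C_1$. Then $\tilde y=A_0x+y_0+\lambda\eta$, as required. ∎

## E Lower Bound – Putting it all Together

*Proof of Theorem 1.7.* First suppose that each output of $f$ reads at most four inputs. Apply Proposition C.1 and Lemma D.1, whose hypotheses hold for large $C$. Write $u=u(a)$ and $\mathsf{Sim}'(v)=\mathsf{Sim}(v)+\Gamma+\lambda\eta$, and let $\mathsf{Dec}$ act on its input modulo $1$.

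By Markov's inequality, $\|\lambda\eta\|_1\le\frac1{20}$ except with probability $\varepsilon$. So for uniform $U$, $v=f(U)$ and $y^*=\mathsf{Sim}'(v)$,
$$(u,\tilde y)\approx_{O(\varepsilon)}(U,y^*),\qquad\Pr[\mathsf{Dec}(y^*)\ne v]=O(\varepsilon).\tag{4}$$

Let $\mathsf R(\tilde y)$ convert $\tilde y$ to $y$, run the posterior sampler, round its output to labels $\hat a$, and return $u(\hat a)$. By Definition 1.2, the sampler's output $\hat x$ can be coupled with $(x',a')$ so that $(x',a',y)$ has the law of $(x,a,y)$, and $\|\hat x-x'\|\le\kappa/10$ except with probability $2\delta$. The last part of Lemma D.1 gives
$$(\mathsf R(\tilde y),\tilde y)\approx_{2\delta+\varepsilon}(u,\tilde y).\tag{5}$$

The inverter maps $v$ to $\mathsf R(\mathsf{Sim}'(v))$. It never runs the decoder. By (4) and (5),
$$
\begin{aligned}
(\mathsf R(y^*),v)&\approx_{O(\varepsilon)}(\mathsf R(y^*),\mathsf{Dec}(y^*))\approx_{O(\varepsilon)}(\mathsf R(\tilde y),\mathsf{Dec}(\tilde y))\\
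&\approx_{2\delta+\varepsilon}(u,\mathsf{Dec}(\tilde y))\approx_{O(\varepsilon)}(U,\mathsf{Dec}(y^*))\approx_{O(\varepsilon)}(U,v).
\end{aligned}
$$
Dividing $\varepsilon$ by a constant gives error $2\delta+\varepsilon$.

For general $f$, apply this to the encoding $\hat f$ of Fact G.1. Given $f(u)$, simulate a value of $\hat f$, invert it, and discard the encoding's random bits. Since the value of $\hat f$ determines $f(u)$, the error does not increase. ∎

*Proof of Theorems 1.4 and 1.5.* Let $f_n$ be one-way in $\mathsf{NC}^1$, and set $\varepsilon=\frac1{10}$. Take $n=\lfloor d^{\gamma'}\rfloor$, with $\gamma'>0$ so small that $\lceil S\rceil\log_2S\le d^\gamma$ for large $d$.

Theorem 1.7 applies with $J=1$ in the setting of Theorem 1.4, and with $J=\lceil S\rceil$ in the setting of Theorem 1.5. A sampler of size $\mathrm{poly}(d)=\mathrm{poly}(n)$ would then find preimages with probability at least $\frac7{10}$. This is impossible for all large $d$. ∎

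*Proof of Theorem 1.6.* By Fact G.2 and parallel repetition, there is a pseudorandom generator $G:\{0,1\}^{n^2}\to\{0,1\}^{n^2+n}$ in $\mathsf{NC}^1$. For a bit $b$, define
$$\Phi(b,u',u'')=\begin{cases}G(u')&b=0,\\u''&b=1,\end{cases}$$
where $u''$ has $n^2+n$ bits. Let $f=(\hat\Phi,b)$, where $\hat\Phi$ is the encoding from Fact G.1. Take $\varepsilon=1/n$, with $n$ a small power of $d$.

Reserve the first patch, whose label is $x_1$, and build the sketch of $f$ on other patches. Add $x_1/2$ to every secret in (2) for the output $b$. This replaces that output by $b\oplus x_1$ in (3). Conditioning on $x_1$, the proof of Proposition C.1 is unchanged. With Lemma D.1 we get
$$(x_1,\tilde y)\approx_{o(1)}\big(x_1,\ \mathsf{Sim}'(\hat\Phi,\ b\oplus x_1)\big).$$

An unbounded estimator decodes $\hat\Phi$ and $b\oplus x_1$, recovers $\Phi$, and guesses $b=0$ exactly when $\Phi$ is in the range of $G$. It finds $x_1$ with probability $1-o(1)$. Hence the posterior mean has mean squared error $o(1)$.

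On the other hand, the right side is efficiently samplable from $(x_1,b,\Phi)$. Replace $G(u')$ by a uniform string. Then $(\Phi,b\oplus x_1)$ is independent of $x_1$, so every estimator has mean squared error at least $\frac14$. We may clip a polynomial-size estimator to $[0,1]$, which makes its squared error bounded and efficiently computable. By pseudorandomness, the replacement changes its mean squared error by $o(1)$. ∎

## F Converse

*Proof of Theorem 1.8.* One direction is Theorem 1.4 with $\gamma=\frac13$. For the other, fix matrices $A$ for which posterior sampling is hard.

Let $\Delta$ be a power of two in $[\beta/(2d^2),\beta/d^2]$. Let $[y]$ be the cube of the grid $\Delta\mathbb Z^m$ that contains $y$, and let $\mathsf P(v)$ be a uniform point of the cube $v$. Applying Lemma H.1 to each coordinate of $y$ given $x$,
$$(x,y)\approx_{o(1)}(x,\mathsf P([y])).\tag{6}$$

Generate the labels from uniform bits. Approximate each Gaussian variable in $x$ and in the noise by looking up its quantile from $O(\log d)$ uniform bits. Truncate $A$ and $\beta$ to $O(\log d)$ bits. With enough bits, this gives $\bar x(u)$ and $\bar y(u)$, for a uniform string $u$, coupled with $(x,y)$ so that with probability $1-o(1)$,
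$$\|\bar x-x\|\le\tfrac1{10},\qquad\|\bar y-y\|_\infty\le\Delta/d^2.$$
By (6), $y$ is that close to a face of its cube with probability $o(1)$. So $f(u)=[\bar y(u)]$ equals $[y]$ with probability $1-o(1)$. Lookups on $O(\log d)$ bits and iterated addition are in $\mathsf{NC}^1$, so $f$ is too.

Suppose $\mathsf I$ is a $\frac1{200}$-inverter for $f$, and define $\hat x=\bar x(\mathsf I([y]))$. Then
$$(\hat x,y)\approx_{o(1)}\big(\bar x(\mathsf I(f(u))),\mathsf P(f(u))\big)\approx_{1/200}\big(\bar x(u),\mathsf P(f(u))\big).$$
Using (6) again, we can couple $(\hat x,y)$ with a copy $(x',y')$ of $(x,y)$ so that $y=y'$ and $\|\hat x-x'\|\le\frac1{10}$, except with probability $\frac1{200}+o(1)$. Since $y$ and $y'$ have the same law, we can recouple on the exceptional event so that $y=y'$ always. By Markov's inequality over $y$, this is a $(\frac1{10},\frac1{10})$-posterior sampler.

Therefore $\frac1{200}$-inverters for $f$ require superpolynomial size, and Fact G.3 gives a one-way function in $\mathsf{NC}^1$. ∎

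## G Cryptographic Hardness

We use three known results, for non-uniform circuit families.

**Fact G.1 ([AIK06]).** *Let $f$ be computed by formulas of total size $s$. There is a function $\hat f(u,u')$ of size $\mathrm{poly}(s)$, each of whose outputs reads at most four bits, with two properties. The value $\hat f(u,u')$ determines $f(u)$. Also, a randomized circuit of size $\mathrm{poly}(s)$, given $f(u)$, samples the law of $\hat f(u,u')$ for uniform $u'$.*

**Fact G.2 ([HRV13]).** *If one-way functions exist in $\mathsf{NC}^1$, then so do pseudorandom generators that stretch their seed by at least one bit.*

**Fact G.3 ([IL89]; see [AIK06] for the depth).** *Let $\varepsilon>0$ be a constant. If $\varepsilon$-inverters for some family in $\mathsf{NC}^1$ require superpolynomial size, then one-way functions exist in $\mathsf{NC}^1$.*

## H Utility Results

**Lemma H.1.**

1. *Let $X$ have a unimodal density bounded by $h$. Replacing $X$ by a uniform point of its interval in the grid $\Delta\mathbb Z$ changes its law by at most $h\Delta$ in total variation. In particular, the fractional part of $X$ is within $h$ of uniform.*
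2. *If $X\sim\mathrm{Bin}(W,p)$, then $\mathrm{TV}(X,X+1)=O(1/\sqrt W)$.*
3. *$\mathrm{TV}(\mathcal N(E,\lambda^2I),\mathcal N(0,\lambda^2I))\le\|E\|_2/\lambda$.*

*Proof.* On each interval, the density differs from its average by at most its variation on that interval. These variations sum to at most $2h$, which gives item 1. For item 2, the distance between a unimodal law on $\mathbb Z$ and its unit shift equals its largest point mass, which is $O(1/\sqrt W)$ for constant $p$. Item 3 follows from Pinsker's inequality. ∎
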